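# How Many Workers Must Know the Answer? The Logarithmic Threshold for Self-Fulfilling Loops

Claude

*Autonomous unpublished manuscript*

**Abstract.** A crowdsourcing system without gold answers has to grade its workers against labels inferred from their own votes. Abraham et al. asked whether this can produce self-fulfilling loops. We determine when such loops are unavoidable for binary human intelligence tasks (HITs). We assume only that the $n$ workers answer a given HIT independently and that none is worse than a coin. Their accuracies may depend on the HIT arbitrarily. Suppose the workers' biases sum to at least $k$ on every HIT. Then the worst-case uncertainty about error rates that remains after unlimited unlabeled data tends to $1$ if $k=o(\ln n)$, and equals
$$\exp\Big(-(\pi+o(1))\,\frac{k}{\ln(n/k)}\Big)\qquad\text{if }\ln n\ll k\ll n .$$
Above the threshold, every model that fits the votes yields the optimal cost-quality trade-off up to a vanishing additive error, even when the majority of the whole crowd is hardly better than a coin. We also determine the exponent of the number of HITs needed to grade an outside predictor.

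**Keywords:** Crowdsourcing; ground truth; identifiability; stopping rules; harmonic measure.

## 1 Introduction

A requester who buys labels from a crowd must decide whom to ask, when to stop, and how to combine the votes. Each decision depends on how good the workers are. This is normally measured on *gold* HITs, whose answers come from experts. Since experts are scarce, one would like the crowd to produce its own gold.

Abraham et al. [1] propose such a system, in which workers are scored by their agreement with earlier aggregated answers. They leave open whether the results can be trusted, or whether the system can enter a *self-fulfilling loop*, where wrong labels and wrong opinions of the workers confirm each other. Their data show why the question is hard. HIT difficulty is spread over a wide range, and the difference between good and bad workers changes with it. Guarantees that assign a fixed accuracy to each worker therefore do not apply.

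We study the question for two answers, under the probabilistic assumptions of [1]. On each HIT, each worker has her own *bias* $b_i\in[0,1]$ toward the correct answer. The *total bias* $|b|=\sum_i b_i$ can be read as the number of workers who know the answer. A loop, for us, is a false account of the crowd that predicts the distribution of votes exactly. When a loop exists, no amount of unlabeled data can expose it. When none exists, any system that ends up fitting the votes is right.

One might expect the threshold to be $|b|\approx\sqrt n$, since that is where the majority of all $n$ workers becomes usable as gold. It turns out to be $\ln n$. Our contributions are as follows.

**1. Accounts that fit the votes are accurate.** Take any workload, and any other workload with the same distribution of votes. We prove that they assign the same error rate to every algorithm, up to
$$O_p\Big(\mathbb E\big[(1+|b|/\ln n)^{-p}\big]\Big)\qquad\text{for every }p\ge1 .$$
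The expectation is over the true workload only. The algorithm being graded may be adaptive and may use all the votes that serve to grade it. The bound has no term in the Bayes error, which may be close to $1/2$. For near-uniform difficulty, as observed in [1], it is $O(\ln n/n)$.

**2. Loops below the threshold, and the exact rate.** For $k=o(\ln n)$, we construct workloads where every HIT has $k$ infallible workers, and gold lets the requester reach error $o(1)$ with one vote per HIT. Without gold, the worst-case error is at least $1/4-o(1)$ at any cost. For larger $k$, we prove upper and lower bounds with the same exponent, including the constant $\pi$.

**3. The number of HITs.** For grading an outside predictor from $N$ HITs, we show that the threshold becomes $\ln n+\sqrt{n/\ln N}$. The constant in the exponent is exact whenever one of the two terms dominates.

Sections 2 and 3 cover earlier work and the model. Section 4 proves the upper bounds, Section 5 constructs loops, and Section 6 treats finite samples. Section 7 discusses limitations.

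## 2 Related work

In the model of Dawid and Skene [5], a worker's error probabilities are the same on all HITs with the same answer. They can then be learned without gold, and optimal rates are known [3, 7, 9, 17]. Later work allows structured heterogeneity. Khetan and Oh [10] take the bias to be a product of a worker term and a task term. Shah et al. [16] assume it is monotone under hidden orderings, and Kim et al. [11] use finitely many types. We impose no such structure. Unlike much of this work, we do not give efficient algorithms.

On the negative side, Albert and Dodd [2] observed that latent class models can fit the same data about equally well and still report different error rates. Chen et al. [4] show that with arbitrary dependence between raters, even the frequency of the true answers is unidentified, and that stochastic ordering assumptions do not help. In our model the votes can be strongly dependent given the answer, but only through the HIT.

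The closest quantitative work is by Lin et al. [12], who build on work of Zhang and Amini. There all $n$ votes on a question have the *same* bias, and the goal is to estimate a scalar such as the fraction of positive answers. In units of total bias, their optimal resolution has order $1+\sqrt{n/\ln N}$. Our finite-sample term is the counterpart of theirs, and we borrow their use of a background distribution in the lower bound. The $\ln n$ threshold does not arise with identical workers. Neither does the problem of recovering the joint law of the answer and $n$ distinguishable votes.

Reducing a statistical question to polynomials bounded on a disc is familiar from population recovery [6, 13]. The expectation in Lemma 1 is the usual second-moment calculation for mixtures [8], which we apply to a reflected copy of the mixture. We use harmonic measure, Faber polynomials and Koebe's theorem in their textbook forms [14, 15].

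## 3 Preliminaries

There are $n\ge2$ workers. A HIT is a pair $(y,b)$, with correct answer $y\in\{-1,1\}$ and biases $b\in[0,1]^n$. A *workload* $\mu$ is an arbitrary probability distribution over HITs.

**Probabilistic assumptions.** Given the HIT, the votes $X_1,\dots,X_n\in\{-1,1\}$ are independent and $\mathbb E X_i=yb_i$. Let $P_\mu$ be the joint law of the votes $X$ and the correct answer $Y$. Let $V_\mu$ be the law of $X$ alone, which we call the *vote law*. Unlimited gold reveals $P_\mu$, whereas unlimited unlabeled data reveal only $V_\mu$.

**Explanations.** A workload $\mu'$ *explains* $\mu$ if $V_{\mu'}=V_\mu$. Let $\mathtt{gap}(\mu,\mu')$ be the total variation distance between $P_\mu$ and $P_{\mu'}$. For an integer $k\ge1$, define
$$\Delta(n,k)=\sup\{\mathtt{gap}(\mu,\mu'):\ V_\mu=V_{\mu'},\ \ |b|\ge k\text{ almost surely under both}\}.$$
We write $\ell=\ln(n/k)$ throughout.

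**Algorithms.** An algorithm asks distinct workers one at a time, stops, and selects an answer. All its choices may be adaptive and randomized. Its average cost depends only on $V_\mu$. Its error rates under $\mu$ and $\mu'$ differ by at most $\mathtt{gap}(\mu,\mu')$.

In particular, fix a budget on average cost, and run the algorithm that is best for an explanation $\mu'$. On the true workload it meets the budget, and its error rate is within $2\,\mathtt{gap}(\mu,\mu')$ of the best possible with unlimited gold.

## 4 Accuracy of explanations

### 4.1 Results

The first theorem places no condition on either workload.

**Theorem 1.** *For every $p\ge1$ there is a constant $C_p$ such that, whenever $\mu'$ explains $\mu$,*
$$\mathtt{gap}(\mu,\mu')\le C_p\,\lambda_p(\mu),\qquad \lambda_p(\mu):=\mathbb E_\mu\big[(1+|b|/\ln n)^{-p}\big].$$

For example, suppose the average bias $|b|/n$ is at most $s$ with probability $O(s)$, for all $s$. Integration by parts gives $\lambda_2(\mu)=O(\ln n/n)$.

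**Theorem 2.** *As $\ell\to\infty$, uniformly in $k$, we have $\Delta(n,k)\le\exp(-(\pi-o(1))\,k/\ell)$.*

If individual workers are weak, there is also a bound that involves neither $n$ nor $k$. It requires the frequency of the answers to be known, as it is when the two options are shown in random order.

**Theorem 3.** *Suppose $\mu'$ explains $\mu$, both have the same $\Pr[Y=1]$, and both have all biases at most $\beta$. Then $\mathtt{gap}(\mu,\mu')\le\beta/\sqrt2$.*

This is tight up to the constant. With uniform answers, $b=(\beta,0,\dots,0)$ and $b=(0,\beta,0,\dots,0)$ have the same vote law and gap $\beta/2$.

**Discussion.** The difference between two explanations can be written in two ways, using only HITs with answer $+1$ or only HITs with answer $-1$. We pair one expression with the other. This turns a distance in $2^n$ dimensions into the value at $0$ of a polynomial in one variable, which is small on two discs that touch at $0$. Between the discs the polynomial may be as large as $e^{O(n)}$. The passage between them is so narrow that these large values have little effect within distance about $\pi/\ln n$ of the origin.

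### 4.2 Analysis

For a finite signed measure $\nu$ on $[0,1]^n$, define the multilinear polynomial
$$\Lambda_\nu(z)=\int\prod_{i=1}^n(1+b_iz_i)\,d\nu(b),\qquad z\in\mathbb C^n .$$
Let $\mu_+$ and $\mu_-$ be the restrictions of $\mu$ to $y=1$ and $y=-1$. Then $P_\mu(x,y)=2^{-n}\Lambda_{\mu_y}(yx)$.

Let $\mu'$ explain $\mu$, and put $\nu_+=\mu_+-\mu'_+$ and $\nu_-=\mu'_--\mu_-$. Equality of the vote laws says that
$$D(z):=\Lambda_{\nu_+}(z)=\Lambda_{\nu_-}(-z)\tag{1}$$
on $\{-1,1\}^n$. By multilinearity, (1) holds on $\mathbb C^n$. If $U$ is uniform on $\{-1,1\}^n$, then $\mathtt{gap}(\mu,\mu')=\mathbb E|D(U)|$.

Writing $\mathbf 1$ for the all-ones vector, define
$$G(w)=\tfrac12D(-w\mathbf 1),\qquad H(w)=\mathbb E\big[D(U-w\mathbf 1)\,D(U+w\mathbf 1)\big].$$
The polynomial $H$ is even, and $\mathtt{gap}(\mu,\mu')^2\le H(0)$.

For real $s\le1$, let $M_\mu(s)=\mathbb E_\mu\prod_i(1-sb_i)$. This function is nonincreasing and at most $\mathbb E_\mu e^{-s|b|}$. Let $M=(M_\mu+M_{\mu'})/2$. From (1),
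$$M(s)=M_\mu(s)-G(s)+G(-s).\tag{2}$$
Finally, let $\psi(w)=|\mathrm{Re}\,w|-|w|^2/2$. The set $\{\psi\ge0\}$ is the union of the closed unit discs centered at $1$ and $-1$.

**Lemma 1 (reflection).** *If $|w|\le1/4$, then $|G(w)|\le M(\psi(w))$ and $|H(w)|\le M(\psi(w))^2$.*

*Proof.* Suppose $\mathrm{Re}\,w\ge0$. Put $t=1-w$ and $\psi=\psi(w)$. Then $|t|\le(1+|t|^2)/2=1-\psi$, so
$$|1-wb_i|\le1-b_i+b_i|t|\le1-\psi b_i.\tag{3}$$
The first expression in (1) now gives the bound on $G$. For $\mathrm{Re}\,w\le0$, use the second.

Since $H$ is even, it suffices to bound it for $\mathrm{Re}\,w\ge0$. Use the first expression in (1) for $D(U-w\mathbf 1)$ and the second for $D(U+w\mathbf 1)$. Averaging over $U$ gives
$$H(w)=\iint\prod_i\big[(1-wb_i)(1-wb_i')-b_ib_i'\big]\,d\nu_+(b)\,d\nu_-(b').$$
The $i$-th factor equals
$$(1-b_i)(1-b_i')+\big(b_i(1-b_i')+b_i'(1-b_i)\big)\,t+b_ib_i'\,(t^2-1).$$
For $|w|\le1/4$ we have $|t^2-1|\le9/16\le|t|^2$. So the factor has modulus at most
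$$(1-b_i+b_i|t|)(1-b'_i+b'_i|t|)\le(1-\psi b_i)(1-\psi b_i').$$
Hence $|H(w)|$ is at most the product of the two integrals $\int\prod_i(1-\psi b_i)\,d|\nu_\pm|$. Their sum is at most $2M(\psi)$, so their product is at most $M(\psi)^2$. ∎

On $|w|\le1/4$ we have $\psi\ge-1/32$. Thus $|G|$ and $|H|$ are at most $e^{n/2}$ there, and at most $1$ where also $\psi\ge0$.

To study the passage between the discs, write $w=1/\zeta$ with $\zeta=\xi+i\eta$. Then $\psi(w)=(|\xi|-\frac12)/|\zeta|^2$, so the passage becomes the strip $|\xi|<\frac12$. For $\eta_0\ge4$, define
$$W(\eta_0)=\{0\}\cup\{1/\zeta:\ |\zeta|\ge4,\text{ and either }|\xi|\ge\tfrac12\text{ or }|\eta|\ge\eta_0\}.$$

**Lemma 2 (tangent discs).** *Let $F$ be holomorphic near $W=W(\eta_0)$. Suppose $|F|\le e^{n/2}$ on $W$, and $|F|\le1$ on $W\cap\{\psi\ge0\}$. Fix $0<\delta\le n$ and put $L=\eta_0+\frac1\pi\ln(n/\delta)$.*

*(a) We have $|F(w)|\le e^\delta$ for $|w|\le1/(L+1)$.*

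*(b) Let $4\le A\le L$ and $\kappa\ge0$. If $|F|\le e^{-\kappa\psi}$ on $W\cap\{0\le\psi\le1/A\}$, then*
$$\ln|F(0)|\le\delta-\frac\kappa L\Big(1-\frac AL-\frac2A\Big).$$

*Proof.* On the half-strip $|\xi|<\frac12$, $\eta>\eta_0$, the function $\ln|F(1/\zeta)|$ is subharmonic and at most $n/2$. It is at most $0$ on the vertical sides. The harmonic measure of the base is
$$\frac2\pi\arctan\frac{\cos\pi\xi}{\sinh\pi(\eta-\eta_0)}\le2e^{-\pi(\eta-\eta_0)}.$$
The maximum principle gives $\ln|F(1/\zeta)|\le ne^{-\pi(\eta-\eta_0)}$. The lower half-strip is treated in the same way. Therefore $|F|\le e^\delta$ on $W(L)$, and this set contains the disc in (a).

For (b), put $B=L(1+1/A)$ and consider the ellipse $\zeta=A\cos\theta+iB\sin\theta$. A point on or outside it has $|\zeta|\ge A$. If the point has $|\xi|<\frac12$, then $|\eta|\ge B\sqrt{1-1/(4A^2)}\ge L$. So its reciprocal lies in $W(L)$, and $\ln|F|\le\delta-\kappa\psi$ along the ellipse.

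The map $u\mapsto\frac{A+B}2u+\frac{A-B}2u^{-1}$ sends $|u|\ge1$ onto the ellipse and its exterior. The sub-mean inequality at $u=\infty$ gives $\ln|F(0)|\le\delta-\kappa\bar\psi$, where $\bar\psi$ is the average of $\psi(1/\zeta)$ over $\theta$.

The average of $1/|\zeta|^2$ is $1/(AB)$. Substituting $s=\sin\theta$, the average of $|\xi|/|\zeta|^2$ is at least
$$\frac2\pi\int_0^1\frac{A\,ds}{A^2+B^2s^2}=\frac2{\pi B}\arctan\frac BA\ge\frac1B-\frac A{B^2}.$$
Since $(1-1/A)/L\le1/B\le1/L$, we get $\bar\psi\ge(1-A/L-2/A)/L$. ∎

**Proof of Theorem 2.** Here $M(s)\le e^{-ks}$ for $0\le s\le1$. Apply Lemma 2(b) to $H$, with $\eta_0=4$, $\kappa=2k$ and $\delta=k/\ell^2$. Then $L=4+(\ell+2\ln\ell)/\pi$. Taking $A=\sqrt L$ gives
$$2\ln\mathtt{gap}(\mu,\mu')\le\frac k{\ell^2}-\frac{2k}L\Big(1-\frac3{\sqrt L}\Big)=-(2\pi-o(1))\frac k\ell.\qquad∎$$

**Proof of Theorem 1.** We know nothing about the biases under $\mu'$, so we will control them through (2). Put $B=5+\frac1\pi\ln n$. By Lemma 2(a) with $\eta_0=4$ and $\delta=1$, we have $|G|,|H|\le e$ on $|w|\le1/B$.

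*Claim.* Suppose $\Gamma\ge n^{-p}$ and $M(u/B)\le\Gamma u^{-p}$ for $0<u\le1$. Then $|G|$ and $|H|^{1/2}$ are at most $e^{15p}\,\Gamma$ on $|w|\le1/(2B)$.

To prove the claim, consider the subharmonic function $v=\ln\max(|G|,|H|^{1/2})-\ln\Gamma$ on the circle $w=e^{i\theta}/B$. There $B\psi(w)=|\cos\theta|-1/(2B)$. If $|\cos\theta|\ge1/B$, Lemma 1 gives $v\le p\ln(2/|\cos\theta|)$. The remaining angles form at most a $1/B$ fraction of the circle, and on them $v\le1+p\ln n\le p\pi B$. So the positive part of $v$ has average at most $p(2\ln2+\pi)\le5p$. The Poisson kernel is at most $3$ on the disc of half the radius, and the claim follows.

Let $\lambda=\mathbb E_\mu(1+|b|/B)^{-p}$. Then $n^{-p}\le\lambda\le O_p(\lambda_p(\mu))$. For $x\ge0$ and $0<u\le1$ we have $e^{ux/p}\ge(u/p)(1+x)$. Hence $M_\mu(u/B)\le(p/u)^p\lambda$.

Let $\epsilon$ be the maximum of $|G|$ on $|w|\le1/(2B)$. Schwarz's lemma gives $|G(s)-G(-s)|\le4Bs\epsilon$ for $0\le s\le1/(2B)$. Put $\gamma=e^{-15p}/8$. By monotonicity of $M$ and (2), for $0<u\le1$,
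$$M(u/B)\le M(\gamma u/B)\le\Gamma u^{-p},\qquad\text{where }\Gamma=(p/\gamma)^p\lambda+4\gamma\epsilon .$$
The claim gives $\epsilon\le e^{15p}\Gamma$, so $4\gamma\epsilon\le\Gamma/2$ and $\Gamma\le2(p/\gamma)^p\lambda$. It also gives $\mathtt{gap}(\mu,\mu')\le H(0)^{1/2}\le e^{15p}\Gamma$. ∎

**Proof of Theorem 3.** Pairing the two expressions in (1) as before,
$$\mathbb E\,D(U/\beta)^2=\iint\prod_i(1-b_ib_i'/\beta^2)\,d\nu_+(b)\,d\nu_-(b').$$
The integrand lies in $[0,1]$. Both $\nu_\pm$ have total mass zero, so we may subtract $1/2$ from it. The masses of $|\nu_+|$ and $|\nu_-|$ sum to at most $2$, so the integral is at most $1/2$. Since $D$ has no constant term, Parseval's identity gives $\mathbb E D(U)^2\le\beta^2\,\mathbb E D(U/\beta)^2\le\beta^2/2$. ∎

## 5 Self-fulfilling loops

We now show that both the scale $\ln n$ and the constant $\pi$ are correct.

**Theorem 4.** *(a) There is an absolute constant $C$ such that, as $\ell\to\infty$, uniformly in $k$,*
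$$\Delta(n,k)\ge\frac{\exp(-(\pi+o(1))\,k/\ell)}{1+Ck/\ell}.$$

*(b) If $k=o(\ln n)$, there are two workloads with the same vote law, uniformly distributed answers, and at least $k$ infallible workers on every HIT, such that:*

- *in each workload, one fixed worker has error rate $o(1)$;*
- *every algorithm, trained on any number of unlabeled HITs, has error rate at least $1/4-o(1)$ on one of the two.*

Theorems 2 and 4(a) give the law stated in the abstract.

### 5.1 Construction

For a power series in $t$, let $\|\cdot\|$ be the sum of the absolute values of its coefficients. This norm is submultiplicative. Suppose a nonzero real polynomial satisfies
$$R(t)=\sum_{s=k}^nr_st^s,\qquad R(2-t)=R(t).\tag{4}$$
Put $\rho=R(1)/\|R\|$. Let $\omega_s$ be the law of the indicator vector of a uniformly random set of $s$ workers.

Define $\mu$ as follows. Draw $s$ with probability $|r_s|/\|R\|$, draw $b\sim\omega_s$, and set $y=\mathrm{sign}(r_s)$. Define $\mu'$ in the same way, with the opposite answer.

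In $\Lambda=\sum_sr_s\Lambda_{\omega_s}$, each multilinear monomial of degree $j$ has coefficient
$$\sum_sr_s\binom sj\Big/\binom nj=\frac{R^{(j)}(1)}{j!\binom nj}.$$
By (4) this vanishes for odd $j$, so $\Lambda$ is even. The difference $V_\mu(x)-V_{\mu'}(x)$ is proportional to $\Lambda(x)-\Lambda(-x)$, so $\mu'$ explains $\mu$. The two values of $\Pr[Y=1]$ differ by $\rho$. Hence $\Delta(n,k)\ge\rho$.

**Discussion.** The simplest choice is $R=(t(2-t))^k$, which gives only $\rho=3^{-k}$. We need a symmetric function that behaves much more like $t$. For $0<a\le1/4$, let
$$c=\sqrt{1+a^2},\qquad\Omega=\mathbb C\setminus\{iv:v\in\mathbb R,\ |v|\ge a\},\qquad\sigma(w)=\sqrt{w^2+a^2},$$
using the principal branch on $\Omega$. Define
$$\phi(t)=c-\sigma(1-t)=\frac{t(2-t)}{c+\sigma(1-t)}.$$
This function is holomorphic for $|t|<c$. It satisfies $\phi(0)=0$, $\phi(2-t)=\phi(t)$ and $\phi(1)=c-a\ge e^{-a}$. We will take $R\approx\phi^k$, with $a$ as small as the degree $n$ allows.

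### 5.2 Analysis

We have $2(\mathrm{Re}\,\sigma)^2=|w^2+a^2|+\mathrm{Re}(w^2)+a^2\ge2(\mathrm{Re}\,w)^2$, so $\mathrm{Re}\,\sigma\ge|\mathrm{Re}\,w|$. With $w=1-t$, this gives
$$|\phi(t)|^2\le c^2-2\,\mathrm{Re}\,w+|w|^2+a^2=|t|^2+2a^2.\tag{5}$$

**Lemma 3.** $\|\phi^k\|\le1+O(ak\,e^{a^2k})$.

*Proof.* Let $t=e^{i\theta}$ and $w=1-t$, and put $h=\min(1,a/|w|)$. The numbers $\sigma$ and $w$ have nonnegative real parts and $\mathrm{Im}(\sigma^2)=\mathrm{Im}(w^2)$, so they lie in a common closed quadrant. Therefore
$$|\sigma+w|^2\ge|\sigma|^2+|w|^2\ge\max(a,|w|)^2,$$
and $|\sigma-w|=a^2/|\sigma+w|\le ah$. Since $\phi-t=c-1-(\sigma-w)$ and $\phi'=w/\sigma$, we get
$$|\phi-t|\le2ah,\qquad|\phi'-1|\le ah/|\sigma|.$$

Note that $\int h^{3/2}d\theta=O(a)$. Where $|w|\ge2a$ we have $|\sigma|\ge a$. On the arc $|w|<2a$ we have $|\sigma|^2=|w-ia||w+ia|\ge|a^2-\sin^2\theta|$. So the integral of $(a/|\sigma|)^{3/2}$ over this arc is at most $O(a)\int_{-2}^2|1-s^2|^{-3/4}ds=O(a)$. In $L^{3/2}$ of the unit circle, then,
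$$\|\phi-t\|_{3/2}=O(a^{5/3}),\qquad\|\phi'-1\|_{3/2}=O(a^{2/3}).$$

Let $f=(\phi/t)^k-1=\sum_{j\ge0}f_jt^j$. By (5), $|\phi|\le e^{a^2}$ on the circle, so
$$|f|\le ke^{a^2k}|\phi-t|,\qquad|f'|\le ke^{a^2k}\big(|\phi'-1|+|\phi-t|\big).$$
By the Hausdorff–Young inequality, the $\ell^3$ norms of $(f_j)$ and $(jf_j)$ are at most $\|f\|_{3/2}$ and $\|f'\|_{3/2}$. Split the sum at $j=1/a$ and apply Hölder's inequality to each part:
$$\sum_j|f_j|\le O(a^{-2/3})\|f\|_{3/2}+O(a^{1/3})\|f'\|_{3/2}=O(ak\,e^{a^2k}).$$
Finally, $\|\phi^k\|=\|1+f\|$. ∎

**Lemma 4.** *Let $f$ be holomorphic and even on $\Omega$, real on $\mathbb R$, and bounded by $1$ in modulus. Put $g=2e^{-\pi/a}$. For every $m\ge 0$ there is an even real polynomial $Q$ of degree at most $m$ with*
$$\|f(1-t)-Q(1-t)\|=O(g^{-3}e^{-gm/2}).$$

*Proof.* Let $K=\{\psi\ge0\}$. The map $w\mapsto\cot(\pi/(2w))$ sends the complement of $K$ conformally onto $|u|>1$. Let $\Psi$ be its inverse. On the two slits the map has modulus at least $\coth(\pi/(2a))>e^g$. So the curve $\Psi(\{|u|=e^g\})$ and its interior lie in $\Omega$.

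The Faber polynomials $\Phi_j$, of degree $j$, are defined by
$$\frac{u\Psi'(u)}{\Psi(u)-w}=\sum_{j\ge0}\Phi_j(w)u^{-j}.$$
Cauchy's formula on the curve gives $f=\sum_jf_j\Phi_j$ on $K$, where
$$f_j=\frac1{2\pi i}\oint_{|u|=e^g}f(\Psi(u))\,u^{-j-1}du,\qquad|f_j|\le e^{-gj}.$$
The map $\Psi$ is odd and commutes with conjugation. So $Q=\sum_{j\le m}f_j\Phi_j$ is even and real.

For $w\in K$, the function $h(z)=1/(\Psi(1/z)-w)$ is univalent on the unit disc and vanishes at $0$. Moreover, $zh'(z)/h(z)=\sum_j\Phi_j(w)z^j$. Koebe's distortion theorem bounds the modulus of this function by $(1+|z|)/(1-|z|)$. Cauchy's estimate at radius $j/(j+1)$ gives $|\Phi_j|\le e(2j+1)$ on $K$.

By Cauchy–Schwarz and Parseval, $\|\Phi_j(1-t)\|\le e(2j+1)\sqrt{j+1}$. Multiplying by $e^{-gj}$ and summing over $j>m$ proves the lemma. ∎

**Proof of Theorem 4.** (a) Take $a=\pi/(\ell-2\ln\ell)$, so that $g=2\ell^2k/n$. Apply Lemma 4 to $f=(c+\sigma)^{-k}$ with $m=n-2k\ge n/2$. Put $R(t)=(t(2-t))^kQ(1-t)$. Then $R$ satisfies (4), and for large $\ell$,
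$$\|R-\phi^k\|=O\big(3^ke^{3\ell-\ell^2k/2}\big)\le e^{-\ell k}.$$
By Lemma 3,
$$\rho\ge\frac{e^{-ak}-e^{-\ell k}}{1+O(ak\,e^{a^2k})+e^{-\ell k}}.$$
Since $a=(\pi+o(1))/\ell$, this is the claimed bound.

(b) Apply the construction to workers $3,\dots,n$. Since $k=o(\ln n)$, we have $\rho=1-o(1)$. Draw $s$ and $(b_3,\dots,b_n)$ as before, but now let $y$ be uniform and independent of them. In $\mu$, set $(b_1,b_2)=(1,0)$ if $r_s>0$ and $(0,1)$ otherwise. In $\mu'$, exchange workers 1 and 2.

With $x'=(x_3,\dots,x_n)$, the vote laws differ by a multiple of $(x_1-x_2)(\Lambda(x')-\Lambda(-x'))$, which is zero. The event $r_s<0$ has probability $(1-\rho)/2=o(1)$. So with probability $1-o(1)$, we have $Y=X_1$ under $\mu$ and $Y=X_2$ under $\mu'$.

An algorithm's output has the same joint law with $X$ under both workloads, and $\Pr[X_1\ne X_2]=1/2$. Its two error rates therefore sum to at least $1/2-o(1)$. ∎

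The bound $O(\ln n/n)$ stated after Theorem 1 is also tight. Give weight $k/n$ to the pair from (a) with $k=\lceil\ln n\rceil$, and give the remaining weight to a common HIT with $b=\mathbf 1$.

## 6 Replacing gold with finitely many HITs

### 6.1 Learning the workload

**Algorithm.** Ask all workers on $N$ independent HITs. Choose any workload $\hat\mu$ whose vote law is closest, in total variation, to the empirical law. Use $P_{\hat\mu}$ in place of gold.

**Corollary 1.** $\mathbb E\,\mathtt{gap}(\mu,\hat\mu)=O_p\big(\lambda_p(\mu)+\sqrt{18^n/N}\big)$.

*Proof.* The total variation distance $\tau$ between $V_\mu$ and $V_{\hat\mu}$ satisfies $\mathbb E\tau\le\sqrt{2^n/N}$. A point mass at $-1$ is twice a fair coin minus a point mass at $1$. So each point mass on $\{-1,1\}^n$ is a signed combination of vote laws of HITs, with absolute coefficients summing to at most $3^n$.

It follows that $V_\mu-V_{\hat\mu}=t(V_\alpha-V_{\alpha'})$ for some workloads $\alpha,\alpha'$ and some $0\le t\le3^n\tau$. Then $(\hat\mu+t\alpha)/(1+t)$ explains $(\mu+t\alpha')/(1+t)$. Theorem 1 gives $\mathtt{gap}(\mu,\hat\mu)\le2t+C_p(\lambda_p(\mu)+t)$. ∎

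### 6.2 Grading an outside predictor

The most common use of gold is to grade a new worker or a classifier. Suppose each HIT comes with a prediction $Z\in\{-1,1\}$. Given $(y,b)$, its law is arbitrary and it is independent of the votes. We observe $N$ independent copies of $(X,Z)$. Let $\mathcal R(n,k,N)$ be the minimax expected absolute error in estimating $\mathbb E[YZ]$, over all predictors and all workloads with $|b|\ge k$.

**Theorem 5.** *Put $L_1=\ell/\pi$ and $L_2=\sqrt{n/\ln N}$. Let $n\to\infty$ with $k\le\sqrt n$, $\ln N/\ln n\to\infty$ and $k/(L_1+L_2)\to\infty$. Then*
$$\exp\Big(-\frac{(1+o(1))\,k}{\max(L_1,L_2)}\Big)\le\mathcal R(n,k,N)\le\exp\Big(-\frac{(1-o(1))\,k}{L_1+L_2}\Big).$$

*Proof.* Fix a small $\gamma>0$, which we let tend to $0$ at the end. Let $\Sigma=\sum_iX_i$. Since $k/L_2\le\sqrt{\ln N}$, both $n$ and $e^{k/L_2}$ are $N^{o(1)}$.

*Upper bound.* By discarding samples we may assume $L_2\ge\sqrt{L_1}$. Choose an admissible model whose law of $(\Sigma,Z)$ is closest in total variation to the empirical one, and report its value of $\mathbb E[YZ]$. The distance $\tau$ between the true and fitted laws has mean at most $\sqrt{2(n+1)/N}$. So $\tau\le N^{-1/2+\gamma/4}$, except with probability at most $N^{-\gamma/8}$. Assume this bound holds.

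Let $\nu_y$ be the true minus the fitted version of the measure $\mathbb E[Z\mid y,b]\,d\mu_y(b)$, and put $G_y(w)=\Lambda_{\nu_y}(-yw\mathbf 1)$. The estimation error is $|G_+(0)-G_-(0)|$. The sum $S=G_++G_-$ is the difference between the two values of $\mathbb E[Z\prod_i(1-wX_i)]$. The product depends only on $\Sigma$. Hence, within distance $2/n$ of the segment $[-ia,ia]$, where $a=(1-\gamma)/L_2$,
$$|S(w)|\le2\tau\max_\pm|1\pm w|^n=O(\tau e^{na^2/2})=O(N^{-\gamma/4}).$$

Define
$$T(w)=\frac1{2\pi i}\int_{-ia}^{ia}\frac{S(z)}{z-w}\,dz .$$
Across the segment, the left value of $T$ minus its right value is $S$. So the function $F$, equal to $G_++T$ for $\mathrm{Re}\,w>0$ and to $-G_-+T$ for $\mathrm{Re}\,w<0$, extends holomorphically to $\Omega$.

Put $\eta_0=1/((1-\gamma)a)$. Then $W(\eta_0)\subset\Omega$. Because $na^2\to\infty$, this set stays at distance more than $1/n$ from $\pm ia$. For $w$ in this set, we can therefore bend the path of integration along a circle of radius $1/n$ around $w$, when needed. This gives $|T(w)|=O(nN^{-\gamma/4})\le N^{-\gamma/8}$, including the one-sided values on the segment.

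Apply Lemma 2(b) to $F/3$, with $\kappa=k$, $\delta=k/(L_1+L_2)^2$ and $A=\gamma L$. Here
$$L=(1-\gamma)^{-2}L_2+L_1+\tfrac2\pi\ln(L_1+L_2).$$
The hypotheses follow from (3) and from $N^{-\gamma/8}\le e^{-k/A}$. We obtain $|F(0)|\le3\exp(-(1-\gamma-o(1))k/L)$. The estimation error is at most $2|F(0)|+2N^{-\gamma/8}$, which proves the upper bound.

*Lower bound.* Take $Z\equiv1$. The workloads in Theorem 4(a) are indistinguishable and have $\mathbb EY=\pm\rho$. This settles the case $L_1\ge L_2$.

Otherwise, put $a=(1+\gamma)/L_2$. Write $\phi^k=\sum_sr_st^s$, and let $R$ be its truncation to degree $n$. By (5) and Cauchy's estimate, $|r_s|\le e^{2a^2k}c^{-s}$. Also $c^{-n}\le N^{-1/2-\gamma}$ for large $n$. Thus $R(1)\ge e^{-ak}/2$, and Lemma 3 gives $\rho=R(1)/\|R\|\ge e^{-(1+o(1))ak}$.

Build $\mu,\mu'$ from $R$ as in Section 5.1. Their vote laws are exchangeable, so $\Sigma$ is a sufficient statistic. Its two characteristic functions differ by
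$$\cos^n\theta\,\big[R(1+i\tan\theta)-R(1-i\tan\theta)\big]/\|R\|.$$
Put $q=1/(c|\cos\theta|)$. The term of degree $s$ in the numerator has modulus at most $2e^{2a^2k}c^{-n}q^{s-n}$. If $q\ge1-1/n$, sum this bound over $s\le n$. If $q<1-1/n$, the full series converge and cancel by the symmetry of $\phi$, so we may sum over $s>n$ instead. In both cases $\sum q^{s-n}=O(n)$. By Fourier inversion, each probability $\Pr[\Sigma=j]$ differs by at most $N^{-1/2-\gamma+o(1)}$ between the workloads.

Now mix each workload equally with a common background, in which $y$ is uniform and $b\sim\omega_s$ for $s$ uniform in $\{k,\dots,n\}$. Under the background, every possible value $j$ of $\Sigma$ has probability at least a constant times $n^{-3/2}$. To see this, take $s=\max(k,|j|)$ and use $k\le\sqrt n$.

The $\chi^2$ divergence between the mixed vote laws is therefore at most $N^{-1-2\gamma+o(1)}$. So the laws of $N$ samples are at total variation distance $o(1)$. The two values of $\mathbb EY$ differ by $\rho$, and Le Cam's two-point bound gives $\mathcal R\ge(1/2-o(1))\rho$. ∎

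When $L_2$ dominates, reaching a small error $\epsilon$ thus takes $\ln N\sim(n/k^2)\ln^2(1/\epsilon)$.

## 7 Discussion and Conclusions

Whether a crowd can certify its own answers depends on the total bias $k$ of its HITs. For $k\gg\sqrt n$, the majority of the whole pool serves as gold. For $\ln n\ll k\ll\sqrt n$, the majority may be nearly useless, but the votes still determine every worker's accuracy and every stopping rule's error rate, up to a vanishing error. For $k\ll\ln n$, there are loops that no unlabeled data can break.

These results concern information. In the middle range the worst case needs very many HITs, as Theorem 5 shows. We have also not analyzed the index-based algorithm of [1]. Our guarantee applies to a system whose model reproduces the whole vote law, which is more demanding than agreeing with its own majority labels.

The assumption that no worker is worse than a coin is essential. If negative biases were allowed, any vote law could be explained by deterministic workers whose majority is always right. Theorem 1 would then fail for all $k=o(\sqrt n)$.

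We leave three questions open:

- Does the threshold remain logarithmic with more than two answers?
- Does the upper bound of Theorem 5 hold for predictors that use the same votes that grade them?
- Which workloads allow an efficient fit?
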